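# One Scale-Stable Parameterization for Mixture-of-Experts: Tied Spectral Initialization and Its Rigorous Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A Mixture-of-Experts (MoE) network is *maximally scale-stable* if the initial, propagating and effective terms of its forward and backward passes all keep order one as it grows. Vankadara et al. (2026) introduced this requirement. By physics-level arguments they obtained three parameterizations for three proportional regimes of the width $N$, expert width $N_e$, number of experts $M$ and number of active experts $K$. For narrow experts, one term still diverges as $\sqrt M$.

We give a single parameterization that meets the requirement without this exception, for SGD and Adam, whenever $N\to\infty$, $N_e=O(N)$ and $K\asymp M$. No relation between $M$ and $N$ is needed. The upper bounds hold for all learning-rate multipliers. The lower bounds hold for generic small multipliers and, when $N_e\ll N$, for activations that are nonzero at the origin. With noisy routing and enough tokens per expert, the result extends to $M/K\to\infty$. The proofs rest on a convergence theorem for top-$K$ MoE training at arbitrary aspect ratios, which also covers the three earlier parameterizations.

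## 1 Introduction

A small network is a useful proxy for a large one when both are close to the same non-degenerate limit. For dense networks, the Maximal Update Parameterization ($\mu$P) provides such a limit (Yang and Hu, 2021; Yang and Littwin, 2023). MoE layers add an average over experts, which can erase signals that have order one inside every expert.

Vankadara et al. (2026) identified this effect and proposed the Maximally Scale-Stable Parameterization (MSSP). Their main result (their Result 2) treats three regimes, with a different correction to $\mu$P in each:

- **Regime I** ($N_e\asymp N$, fixed $M$ and $K$): the router starts at zero.
- **Regime II** (fixed $N_e$, $M\asymp K\asymp N$): the variance of the expert outputs is multiplied by $M$.
- **Regime III** ($N_e\asymp M\asymp K\asymp N$): the experts share their initial weights.

In Regime II the per-expert propagating update then has order $\sqrt M$, which they consider unavoidable. They list this divergence, the lack of rigorous proofs and the case $M/K\to\infty$ as limitations. This leads to our question:

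> *Is there one parameterization that is provably scale-stable, with no exception, in these regimes and beyond them?*

**Main Contributions.**

- **The cause of the divergence.** It is forced if the experts are independent, or if their initial aggregate has effective rank of order $N$ (Result 1).
- **One parameterization with no exception.** Tying the experts at the spectral scale satisfies all the desiderata whenever $N_e=O(N)$ and $K\asymp M$ (Result 2).
- **Increasing sparsity.** With noisy routing, the conclusion holds for $M/K\to\infty$ if each expert receives $\gg\log M$ tokens per step (Result 3). Under load balance, order one token per expert is necessary.
- **A rigorous limit.** We prove convergence of SGD and Adam training for shared, independent and mixed Gaussian initializations (Result 4). This yields a proof of the earlier MSSP result, assuming a bounded activation in Regime II.

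**Closest work.** Jiang et al. (2026) derive a dynamical mean-field theory (DMFT) for MoEs at fixed $K/M$ by physics methods. Chaintron et al. (2026a,b) prove quantitative limits for dense ResNets and state an MoE limit at a formal level. Dhir et al. (2026) use Tensor Programs for a fixed number of experts. To our knowledge, no earlier proof treats feature learning with top-$K$ routing when both $N$ and $M$ diverge. Appendix A credits the tools we use.

## 2 Setting: Architecture and Scaling Regimes

**Norm choice.** The inner product $\langle x,y\rangle$ of two arrays is the mean of their entrywise product, so $\|\cdot\|$ is the RMS norm. Operator norms, singular values and adjoints refer to these inner products. Thus $W^*=(n/m)W^\top$ for $W\in\mathbb R^{m\times n}$. For an $m\times n$ array $\Gamma$, put $\operatorname{Op}(\Gamma)=\Gamma/n$. Its operator norm is at most $\|\Gamma\|$.

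**MoE architecture.** The input $x\in\mathbb R^D$ gives $h^0=Ex\in\mathbb R^N$, and the prediction is $f=\langle w,h^L\rangle$. In each block, expert $i$ has a router row $Q_i\in\mathbb R^{1\times N}$ and matrices $A_i\in\mathbb R^{N_e\times N}$ and $V_i\in\mathbb R^{N\times N_e}$. Let $Q$ and $A$ be the stacked matrices, and let $Vb=\frac1M\sum_iV_ib_i$. With $h=h^{l-1}$, block $l$ computes

$$\psi=Qh,\quad u=Ah,\quad a=\varphi(u),\quad b=pa,\quad y=Vb,\quad h^l=h+y.\tag{1}$$

Here $p_i=r_i\sigma(\psi_i)$, where $\sigma$ is the sigmoid and $r_i=\frac MK\mathbf 1\{i\text{ is active}\}$. The output of expert $i$ is $o_i=V_ia_i$.

The active experts are the $K$ with the largest $\psi_i+\tau\xi_i$. The selection biases $\xi_i$ are fixed independent standard Gaussians, and $\tau>0$ is an arbitrary constant. They exclude ties in the limit and play no role when $K=M$. We assume that $\varphi'$ is bounded and Lipschitz, and that each loss $\ell$ is continuously differentiable.

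**Coordinate-wise update rules.** Backpropagation treats $r$ as constant. Put $p_i'=r_i\sigma'(\psi_i)$, $\chi=\ell'(f)$ and $g^L=\chi w$. With $g=g^l$, the normalized backward pass is

$$z=V^*g,\quad \delta=p\,\varphi'(u)z,\quad d_i=p_i'\langle z_i,a_i\rangle,\quad g^{l-1}=g+A^*\delta+Q^*d.\tag{2}$$

For $W=E,Q,A,V$, let $\Gamma^W$ be the batch mean of $g^0x^\top$, $dh^\top$, $\delta h^\top$ and $gb^\top$, respectively. Let $\Gamma^w$ be the batch mean of $\chi h^L$. The updates are

$$W_{t+1}=W_t-\eta_W\operatorname{Op}\big(\Psi_t(\Gamma^W_0,\dots,\Gamma^W_t)\big),\qquad w_{t+1}=w_t-\eta_w\Psi_t(\Gamma^w_0,\dots,\Gamma^w_t).\tag{3}$$

Each of the $3L+2$ layers has its own constant multiplier. The entrywise map $\Psi_t$ is SGD, or bias-corrected Adam with $\varepsilon>0$ and decay rates in $(0,1)$. Both are Lipschitz and vanish at zero. In Regimes I–III, rule (3) gives the learning-rate and $\varepsilon$ scalings of Vankadara et al.

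**Scaling trajectories.** The depth, input dimension, number of steps and sequence of batches are fixed, except that Result 3 repeats examples. On a *trajectory*, $N\to\infty$, each of $N_e,M,K$ is constant or diverges, and $N_e/N$, $M/N$, $K/M$ converge in $[0,\infty]$. Every sequence of shapes with $N\to\infty$ has such a subsequence.

An array is $O(1)$ if its norm is at most a constant $C$ with probability tending to one. It is $\Theta(1)$ if the norm also exceeds a constant $c>0$ with probability tending to one. For constant $M$, statements are conditional on $\xi$ and hold for almost every $\xi$.

**Initializations.** The entries of $E_0$ are independent $\mathcal N(0,1/D)$. Each of $Q_{0,i},A_{0,i},V_{0,i}$ is the sum of a *shared* matrix, common to the experts of the block, and a *private* one. These matrices are independent with i.i.d. centered Gaussian entries. Block $l$ has a constant output scale $\gamma_l>0$. The table lists the variances as (shared, private).

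| Parameterization | $Q_{0,i}$ | $A_{0,i}$ | $V_{0,i}/\gamma_l$ |
|---|---|---|---|
| $\mu$P, Regimes II and III | $(0,\,1/N)$ | $(0,\,1/N)$ | $(0,\,1/N_e)$ |
| MSSP, Regime I | $(0,\,0)$ | $(0,\,1/N)$ | $(0,\,1/N_e)$ |
| MSSP, Regime II | $(0,\,1/N)$ | $(0,\,1/N)$ | $(0,\,M/N_e)$ |
| MSSP, Regime III | $(0,\,1/N)$ | $(1/N,\,0)$ | $(1/N_e,\,0)$ |
| **Tied Spectral (TSP)** | $(1/N^2,\,\min(M,N)/N^2)$ | $(N_e/N^2,\,0)$ | $(1/N_e,\,0)$ |
| **Output-tied $\mu$P**, Regime II | $(0,\,1/N)$ | $(0,\,1/N)$ | $(1/N_e,\,0)$ |

Experts are tied only at initialization and are trained separately.

## 3 Scale Stability Desiderata and the Cost of Independent Experts

We take $w_0=0$, as Vankadara et al. do in their signal propagation analysis of MSSP and in their experiments. The first step then moves only the readout. We write $a^{\rm in},\delta^{\rm in}$ for the values at $t=1$, when the backward signal first appears, and $\Delta$ for the change since then. Propagating terms of a layer initialized at exactly zero are omitted. In this notation, their desiderata are as follows.

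> **(D1) Forward.** The activations $h,\psi,u,a,o,f$ are $O(1)$ at every step. At some step, their updates and all $\Gamma^W,\Gamma^w$ are $\Theta(1)$. So are the effective updates $\Delta E\,x$, $\Delta Q\,h$, $\Delta A\,h$, $(\Delta V_i\,a_i)_i$ and the propagating updates $Q_0\Delta h$, $A_0\Delta h$, $(V_{0,i}\Delta a_i)_i$.
>
> **(D2) Backward.** At that step, $V_0^*g$, $\Delta V^*g$, $Q_0^*d$, $\Delta Q^*d$, $A_0^*\delta$ and $\Delta A^*\delta$ are $\Theta(1)$.
>
> **(D3) Aggregation.** At that step, each of the six terms on the right is $\Theta(1)$:
> $$y=V_0(pa^{\rm in})+V_0(p\Delta a)+\Delta V(pa),\qquad A^*\delta=A_0^*\delta^{\rm in}+A_0^*\Delta\delta+\Delta A^*\delta.$$

Three elementary bounds restrict how these conditions can be met.

> **Result 1 (Obstructions).**
>
> (a) If the $V_{0,i}$ are centered, mutually independent and independent of everything else, then at initialization
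> $$\mathbb E\Big[\frac1K\sum_{i\text{ active}}\|o_i\|^2\Big]\ge K\,\mathbb E\|y\|^2.$$
>
> (b) For any output weights, put $\Lambda^2=\frac1M\sum_i\mathbb E_\zeta\|V_{0,i}\zeta\|^2$, where $\zeta\sim\mathcal N(0,I_{N_e})$. At most $N_e\Lambda^2/c^2$ singular values of $V_0$ exceed $c>0$.
>
> (c) Suppose that $B$ tokens have been used for training. Suppose also that, given this history, a new token activates each expert with probability at most $CK/M$. For that token,
> $$\|\Delta V(pa)\|^2\le O_{\mathbb P}(BK/M)\cdot\frac1K\sum_{i\text{ active}}\|\Delta V_ia_i\|^2.$$

*Proof.* (a) Conditionally on everything else, the summands of $y$ are independent and centered. Hence $\mathbb E\|y\|^2=M^{-2}\sum_i\mathbb E\,p_i^2\|o_i\|^2$. Now use $p_i\le r_i$.

(b) The squared singular values sum to $\operatorname{tr}V_0^*V_0=\frac{N_e}{MN}\sum_i\|V_{0,i}\|_F^2=N_e\Lambda^2$.

(c) At most $BK$ experts have been updated. They form an expected fraction at most $CBK/M$ of the active set. Apply Cauchy–Schwarz and Markov's inequality. ∎

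By (a), no choice of variance repairs Regime II with independent experts. By (b), output weights of bounded gain allow only $O(N_e)$ singular values of order one. A shared output matrix attains this order, since its operator norm is $O(1)$, its rank is at most $N_e$, and $\Lambda\to\gamma_l$.

## 4 Tying at the Spectral Scale Gives Maximal Scale Stability

A term can cancel at special values of the constants, so the lower bounds need a genericity condition. Train on a fixed batch of nonzero inputs $x_1,\dots,x_P$, and put $\chi_\mu=\ell_\mu'(0)$. A lower bound holds **for generic constants** if it holds at $t=2$, on every $x_\mu$, for

- almost every $\gamma\in(0,\infty)^L$ and $\chi\in\mathbb R^P$, and almost every $\varepsilon>0$ in the case of Adam; and
- almost every $\eta\in(0,\eta_0)^{3L+2}$, where $\eta_0>0$ depends on the trajectory and the fixed quantities, but not on the size.

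For the square loss, $-\chi$ is the label vector. If $P=1$, every $\chi\ne0$ is allowed.

> **Result 2 (Scale stability without exception).** Train with SGD or Adam. Assume that $\varphi'$ is nonzero at the origin and almost everywhere.
>
> (i) Take any trajectory with $N_e=O(N)$ and $K\asymp M$. If $N_e/N\to0$, assume $\varphi(0)\neq0$. Then TSP satisfies all of (D1)–(D3) for generic constants.
>
> (ii) For any data and multipliers, the upper bounds for TSP hold with probability at least $1-Ce^{-N/2}$, and so does $\max_i\|o_i\|\le C$. Here $C$ depends on the shape only through upper bounds on $N_e/N$ and $M/K$.
>
> (iii) In Regime II, output-tied $\mu$P also satisfies (D1)–(D3) for generic constants, provided that $\varphi$ is bounded and $\mathbb E\varphi(sZ)\neq0$ for all $s>0$, where $Z\sim\mathcal N(0,1)$.
>
> (iv) MSSP satisfies (D1)–(D3) for generic constants in Regimes I and III. For bounded $\varphi$ it does so in Regime II, except that $o$, $\Delta o$ and $(V_{0,i}\Delta a_i)_i$ have order $\sqrt M$.

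Part (i) covers softplus, and also GELU, SiLU, tanh and linear experts with a generic constant bias. No bias is needed when $N_e\asymp N$. The shared router row can be dropped when $M=O(N)$. In Regime III, TSP then equals MSSP up to a constant factor.

*Why narrow experts work.* Take $N_e=1$ and one block. Then $V_{0,i}=\gamma v$ and $A_{0,i}=\langle e,\cdot\rangle$ for standard Gaussian vectors $v,e$. The block initially writes a multiple of $\varphi(0)v$ to the residual stream. The first readout update copies this direction, so $\langle v,g\rangle$ has order one. The backward pass writes $e$ into $g^0$, and the embedding update copies it into $\Delta h$. Hence $A_0\Delta h$ also has order one. These alignments supply the factor $\sqrt N$ that MSSP obtains from a larger variance.

Vankadara et al. argue that sharing cannot repair Regime II, but their calculation concerns linear experts at unchanged variances. Under TSP with $N_e\ll N$, the initial pre-activations $u$ tend to zero, which the desiderata permit. Output-tied $\mu$P keeps them at order one.

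**Increasing sparsity.** By Result 1(c), a load-balanced router needs a growing number of tokens when $M/K\to\infty$. We therefore put $R$ copies of each example in the batch. Each copy activates the $K$ experts with the largest $\sigma(\psi_i+\tau\xi_i)+\vartheta\zeta_i$. Here the $\zeta_i$ are fresh standard Gumbel variables and $\vartheta>0$ is fixed.

> **Result 3 ($M/K\to\infty$).** Use TSP without its private router matrix. Suppose that
> $$N_e=O(N),\qquad K\to\infty,\qquad M/K\to\infty,\qquad \frac{RK}{M\log M}\to\infty.$$
> Under SGD or Adam, the predictions converge in probability to a deterministic limit that does not depend on the growth rates of $M,K,R$. If $\varphi$ satisfies the assumptions of Result 2(i), then (D1)–(D3) hold for generic constants.

## 5 A Rigorous Mean-Field Theory of MoE Training

Write the shared parts and the stacked private parts of $Q_0$, $A_0$ and $V_0^*$ as six Gaussian matrices with $N$ columns. To a matrix with $m$ rows and entry variance $v$, attach

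$$\alpha^2=\lim Nv,\qquad\beta^2=\lim N^2v/m.$$

An initialization is *admissible* if these limits exist and are finite. Every row of the table is admissible in its regime.

The *limit network* obeys (1)–(3), with arrays replaced by square-integrable random variables, called *fields*, and averages replaced by integrals. Each Gaussian matrix is replaced by

$$\mathcal W=\alpha U+\beta U'^*,\tag{4}$$

where $U$ and $U'$ are isometries into independent families of Gaussian variables. In DMFT language, the first term is the Gaussian field and the second is the response. Appendix B.1 gives the construction.

> **Result 4 (Convergence).** Take an admissible initialization and any trajectory with $K\asymp M$. Let $w_0$ be zero or standard Gaussian. Assume that $\varphi$ is bounded, or that $M$ is constant, or that $A_0$ and $V_0$ have no private parts. Then, for any batches and multipliers, every array in (1)–(3) converges to its field at every step. In particular, predictions and inner products converge in probability, and so do joint empirical distributions of entries in 2-Wasserstein distance.

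The theorem has three further consequences.

1. The initial block output vanishes when both parts of $V_0^*$ have $\beta=0$, by (6) below. This proves that $\mu$P fails (D3) in Regimes II and III for bounded $\varphi$.
2. If $N_e/N\to\infty$, admissibility forces these $\beta$ to vanish. So $N_e=O(N)$ is necessary within the family covered by Result 4.
3. Under TSP, the limit depends on the shape only through the limits of $N_e$, $M$, $N_e/N$, $M/N$ and $K/M$. For example, the relative growth of $N_e$ and $M$ is irrelevant when $1\ll N_e,M\ll N$.

## 6 Discussion and Future Work

One initialization replaces the three corrections of MSSP and removes its diverging term. The price is an initial block of rank at most $N_e$, which Result 1(b) shows is necessary in terms of effective rank. Whether this trade improves the final loss or learning-rate transfer is an empirical question that we do not test.

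**Limitations.** Depth and training time are fixed, and we give no convergence rate. The lower bounds concern generic small multipliers. We do not remove the Regime II exception for linear experts without a bias. Result 4 does not cover softmax gates, or unbounded activations with a diverging number of private experts. Result 3 relies on routing noise and a finite training set.

# Appendix

Appendix B proves Result 4. Appendix C deduces Result 2, and Appendix D deduces Result 3.

## A Detailed Related Work

**Parameterizations.** Tied experts are the Regime III device of Vankadara et al. (2026), and copying one network into all experts also underlies sparse upcycling (Komatsuzaki et al., 2023). The variances in TSP follow the spectral rule of Yang, Simon and Bernstein (2023). Our contribution is the proof that their combination satisfies all the desiderata at arbitrary aspect ratios.

**Limit theorems.** Lemma B.4 uses the Gaussian conditioning method of Bolthausen (2014) and Bayati and Montanari (2011). At proportional widths, (4) corresponds to the operator limit of Yang and Littwin (2023), who also treat entrywise optimizers. Chaintron et al. (2026b) describe infinite ResNets through Gaussian isometries. Melchor Hernandez et al. (2025) prove a many-expert limit at fixed parameter dimension.

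**Sparsity.** Noisy top-$K$ routing is due to Shazeer et al. (2017). Jiang et al. (2026) and Peng et al. (2026) stress the role of the number of tokens per expert. Tian et al. (2026) measure how optimal hyperparameters change with sparsity.

## B Proof of the Limit Theorem

We use the following bound (Davidson and Szarek, 2001). For an $m\times n$ standard Gaussian matrix with $m\ge n$, the largest Euclidean singular value exceeds $\sqrt m+\sqrt n+s$ with probability at most $e^{-s^2/2}$. The smallest is below $\sqrt m-\sqrt n-s$ with probability at most $e^{-s^2/2}$. Consequently, each of our Gaussian matrices satisfies

$$\|W\|_{\rm op}\le\sqrt{Nv}+2\sqrt{N^2v/m}\quad\text{with probability at least }1-e^{-N/2}.\tag{5}$$

### B.1 The limit network

A *Gaussian space* is $\mathbb R^{\mathbb N}$ with i.i.d. standard normal coordinates. The residual index is replaced by a Gaussian space $\Omega_N$. Each block has the following spaces.

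- $\Omega_I$ is a Gaussian space if $M\to\infty$, and is $[M]$ with the uniform measure otherwise.
- $\Omega_J$ is defined in the same way from $N_e$.
- $\Omega_{IJ}=\Omega_I\times\Omega_J\times\Omega'$ if both sizes diverge, where $\Omega'$ is a further Gaussian space. Otherwise $\Omega_{IJ}=\Omega_I\times\Omega_J$.

If both sizes diverge, a *coordinate* of $\Omega_{IJ}$ means a coordinate of $\Omega'$. If only $M$ diverges, it means the function whose value at $(\omega_I,j)$ is the $j$th member of a reserved group of $N_e$ coordinates of $\omega_I$. The case where only $N_e$ diverges is symmetric.

Reserve separate coordinates for the columns of $E_0$, for $w_0$, and for $\xi$ if $M\to\infty$. For each Gaussian matrix, reserve infinitely many more on $\Omega_N$ and on the space $\Omega$ that indexes its rows. Let

$$U:L^2(\Omega_N)\to L^2(\Omega),\qquad U':L^2(\Omega)\to L^2(\Omega_N)$$

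be linear isometries into the closed spans of these coordinates. If the number of rows is constant, then $\alpha=0$ and $U$ is not needed. This defines (4). Shared parts are repeated across experts.

For $M\to\infty$ and $K/M\to\rho$, set $r=\rho^{-1}\mathbf 1\{\psi+\tau\xi>\theta\}$, with $\theta\in[-\infty,\infty)$ chosen so that $\mathbb Er=1$. Lemma B.3 shows that this is possible.

Assign independent points of these spaces to the diverging indices, and a point of $\Omega'$ to each pair $(i,j)$. An index with constant range is its own point. Evaluating a field $X$ gives an array $\widehat X$ with $\mathbb E\|\widehat X\|^2=\|X\|^2$. For arrays $X_N$ along the trajectory, write

$$X_N\simeq X\quad\text{if}\quad\|X_N-\widehat X\|\to0\text{ in probability}.$$

We will couple these samples to the network so that every array satisfies this relation.

### B.2 Uniform bounds

Put $\delta_i^\circ=\sigma(\psi_i)\varphi'(u_i)z_i$ and $d_i^\circ=\sigma'(\psi_i)\langle z_i,a_i\rangle$. Then $\delta_i=r_i\delta_i^\circ$ and $d_i=r_id_i^\circ$.

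**Lemma B.1.** Suppose that $E_0,w_0,Q_0$ and all $A_{0,i},V_{0,i}$ have norm at most $C_0$. Suppose also that one of the following holds.

1. All $r_i$ are at most $C_0$.
2. All $Q_{0,i}$ have norm at most $C_0$, and every batch mean of every $r_i$ is at most $C_0$.

Then $h,g,\psi,f$ are bounded in norm at every step. So are $u_i,a_i,o_i,z_i,\delta^\circ_i,d_i^\circ,A_i,V_i,\Delta Q_i$, uniformly in $i$. The bound does not depend on the shape. The same statement holds in the limit network, for almost every expert.

*Proof.* Assume the weight bounds at step $t$. Since $\varphi$ is Lipschitz and $\frac1M\sum_ir_i=1$, equation (1) bounds the forward quantities block by block. Continuity of $\ell'$ bounds $\chi$. Since $\varphi'$, $\sigma$ and $\sigma'$ are bounded, (2) bounds the backward quantities. For the term $Q_0^*d$, use $\|d\|\le C$ in case 1, and $Q_0^*d=\frac1M\sum_ir_iQ_{0,i}^*d_i^\circ$ in case 2.

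The part of a gradient belonging to expert $i$ is a batch mean of $r_i$ times outer products of bounded vectors. Its RMS norm is therefore bounded, as are those of $\Gamma^E$ and $\Gamma^w$. Since $\Psi_t$ is Lipschitz, (3) gives the weight bounds at step $t+1$. ∎

In all three cases of Result 4, it follows that $\max_i\|a_i\|=O(1)$ and that $\|a_i\|$ is almost surely bounded in the limit. For bounded $\varphi$ this is immediate. In the other two cases it follows from (5) and Lemma B.1.

### B.3 Closure lemmas

**Lemma B.2.** The relation $\simeq$ is preserved by the following operations.

1. Entrywise continuous functions of at most linear growth, including products with a uniformly bounded factor.
2. Repetition along an index, and averaging over an index.
3. Outer products of arrays with disjoint indices, and application of $\operatorname{Op}(\Gamma)$ or its adjoint.
4. The per-expert product $\langle z_i,a_i\rangle$, when $\|a_i\|$ is uniformly bounded as above.

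*Proof.* (1) We have $\mathbb E\|\widehat X\mathbf 1_{|\widehat X|>s}\|^2=\mathbb E X^2\mathbf 1_{|X|>s}$. So entries larger than $s$ carry arbitrarily little squared norm for large $s$, both in $\widehat X$ and, asymptotically, in $X_N\simeq X$. On the remaining entries, use uniform continuity. For a product, first clip the bounded factor.

(2) Repetition is an isometry. Averaging is a contraction, so it suffices to average $\widehat X$. Over an index with constant range, the result is exactly the sample of the integrated field. Over a diverging index, the summands are i.i.d. given the points of the other indices, and the mean squared error is at most $\|X\|^2$ divided by the range. By truncation, averages of integrable fields also converge in mean absolute value.

(3) These operations are bilinear with norm at most one. We may therefore replace the arrays by samples and approximate the fields in $L^2$ by bounded fields. Then (1) and (2) apply.

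(4) By the last statement in the proof of (2), and since $|\sqrt s-\sqrt{s'}|^2\le|s-s'|$, taking per-expert norms preserves $\simeq$. Now write

$$4\langle z_i,a_i\rangle=\big(\|z_i+a_i\|-\|z_i-a_i\|\big)\big(\|z_i+a_i\|+\|z_i-a_i\|\big).$$

The first factor is at most $2\|a_i\|$ in absolute value, so (1) applies. ∎

**Lemma B.3.** If $\psi_N\simeq\psi$, then $r_N\simeq r$.

*Proof.* First let $M\to\infty$. Only the selections use the coordinate $\xi$. By induction over the computation, $\psi$ is a function of the other coordinates and of the finitely many earlier selection indicators. For the response terms this holds because they are linear combinations of earlier fields, as the proof of Lemma B.4 shows.

For each pattern $\mathbf m$ of these indicators, $\psi$ thus agrees on that pattern with a variable $\psi^{\mathbf m}$ independent of $\xi$. Hence, for every $c$,

$$\mathbb P(\psi+\tau\xi=c)\le\sum_{\mathbf m}\mathbb P(\psi^{\mathbf m}+\tau\xi=c)=0.$$

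So $\theta$ exists, and the indicator of $\{i:\psi_{N,i}+\tau\xi_i>\theta\}$ is $\simeq\rho r$. This set and the top-$K$ set are nested, and their sizes differ by $o_{\mathbb P}(M)$. The claim follows.

For constant $M$, the limiting logits depend on $\xi$ only through the selection history, which has finitely many values. Thus almost every $\xi$ produces no ties. The finite and limiting selections then agree with probability tending to one. ∎

**Lemma B.4.** The samples can be coupled to the network so that $Wx_N\simeq\mathcal Wx$ whenever a Gaussian matrix $W$ is applied to $x_N\simeq x$. The same holds for $W^*$.

*Proof.* Treat the finitely many multiplications in order. For each matrix, keep an orthonormal basis $(e_s)$ of the earlier inputs to $\mathcal W$, and one, $(e'_s)$, of the earlier inputs to $\mathcal W^*$. Call the variables $Ue_s$ and $U'e_s'$ *revealed*, together with the coordinates for $E_0,w_0,\xi$. Only revealed variables need to be sampled.

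Let $\mathcal F$ be generated by their samples and by all vectors $W\widehat e_s$ and $W^*\widehat e'_s$. Let $\mathcal P,\mathcal P'$ be the projections onto the spans of the $\widehat e_s$ and of the $\widehat e_s'$. We maintain three properties.

- (a) All fields so far depend only on revealed variables and indices with constant range. The samples of the revealed variables are independent standard Gaussian vectors.
- (b) $W\widehat e_s\simeq\mathcal We_s$ and $W^*\widehat e'_s\simeq\mathcal W^*e'_s$.
- (c) Given $\mathcal F$, the remainders $(I-\mathcal P')W(I-\mathcal P)$ of the different matrices are independent. Each has the law obtained by replacing $W$ with an independent copy.

By (5), we may replace $x_N$ by $\widehat x$. By (b), it suffices to treat a unit field $e$ orthogonal to all $e_s$. If $x$ lies in their span, there is nothing more to do. The empirical Gram matrices tend to the identity, so $\tilde e=(I-\mathcal P)\widehat e\simeq e$.

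By (c),

$$(I-\mathcal P')W\tilde e=\sqrt{Nv}\,\|\tilde e\|\,(I-\mathcal P')\zeta,$$

where $\zeta$ is standard Gaussian and independent of $\mathcal F$. Its component in the range of $\mathcal P'$ is supplied by auxiliary randomness, as is all of $\zeta$ if the prefactor vanishes. If $m\to\infty$, then $\|\mathcal P'\zeta\|\to0$, and we declare $\zeta$ to be the sample of $Ue$. If $m$ is constant, then $\alpha=0$. In both cases this vector is $\simeq\alpha Ue$.

The other component is $\mathcal F$-measurable. By (b),

$$\mathcal P'W\tilde e=\sum_s\langle W^*\widehat e'_s,\tilde e\rangle\,\widehat e'_s+o_{\mathbb P}(1)\simeq\sum_s\big(\beta\langle U'e'_s,e\rangle+\alpha\langle e'_s,Ue\rangle\big)e'_s.$$

The variable $Ue$ is centered and independent of the revealed variables, so $\langle e'_s,Ue\rangle=0$. For the same reason, $\langle U'e',e\rangle=0$ whenever $e'$ is orthogonal to all $e'_s$. The last sum therefore equals $\beta U'^*e$.

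This proves $W\widehat e\simeq\mathcal We$ and preserves (a) and (b). Property (c) persists because orthogonal components of an isotropic Gaussian matrix are independent. For $W^*$, exchange the two sides and exchange $\alpha$ with $\beta$. ∎

**Proof of Result 4.** Equations (1)–(3) form a finite sequence of the operations in Lemmas B.2–B.4, together with the continuous scalar map $f\mapsto\ell'(f)$. By induction, every array is $\simeq$ its field. Lemma B.2 then gives convergence of inner products and of averages of bounded continuous functions. Together these give 2-Wasserstein convergence. ∎

## C Signal Propagation Analysis

We work in the limit network. By Result 4, an array is $\Theta(1)$ as soon as its field is nonzero.

For $W=Q,A,V$, let $\bar\beta_W$ and $\beta'_W$ be the values of $\beta$ for the shared and private parts. Collecting terms in (4) gives

$$Q_0=S_Q+T_Q^*,\qquad A_0=S_A+T_A^*,\qquad V_0^*=S_V+T_V^*.$$

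Each $S_W$ is a multiple, possibly zero, of an isometry into centered Gaussian fields on the expert side. Each $T_W$ takes values in centered Gaussian variables on $\Omega_N$, and

$$C_W:=T_W^*T_W=\bar\beta_W^2\,\Pi+\beta_W'^2\,I,$$

where $\Pi$ averages over experts. Different maps use independent coordinates.

At initialization, $h^{l-1}$ uses only the coordinates of $E_0$ and of the earlier $T_V$. Hence $T_Q^*h=T_A^*h=0$. Likewise $S_V^*b=0$. Therefore

$$\psi=S_Qh,\qquad u=S_Ah,\qquad y=T_Vb.\tag{6}$$

In particular, $h^l$ is a sum of independent Gaussians, and it is nonzero for $x\neq0$.

**Proposition C.1.** Assume the hypotheses of Result 4, with $w_0=0$. Assume that $\varphi'$ is nonzero at the origin and almost everywhere, and that in every block:

1. $C_Vb\ne0$ at initialization, for every $x\ne0$ and every $\gamma$.
2. For each $W\in\{Q,A\}$, either $\beta'_W>0$, or $\bar\beta_W>0$ and $A_0,V_0$ have no private parts.

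Then all lower bounds in (D1)–(D3) hold for generic constants. If $Q_0=0$, condition 2 is not needed for $Q$, and the terms containing $Q_0$ are omitted.

*Proof.* **Step 1: one backward pass.** Fix $x\ne0$ and run (2) with the initial weights and $g^L=h^L$. We show by downward induction that

$$g^l=c_lh^l+n^l,$$

where $n^l$ is a sum of vectors in the ranges of the maps $T_W$ of blocks above $l$. This holds at $l=L$ with $c_L=1$ and $n^L=0$. If it holds at $l$, then

$$z=S_Vg^l+c_lC_Vb.\tag{7}$$

The first term is centered and independent of the forward fields on the expert side.

For $e\perp h$, the fields $S_Ae$ and $S_Qe$ are centered and independent of $\delta$ and $d$. Hence

$$A_0^*\delta=T_A\delta+\frac{\langle u,\delta\rangle}{\|h\|^2}h,\qquad Q_0^*d=T_Qd+\frac{\langle\psi,d\rangle}{\|h\|^2}h.\tag{8}$$

The induction step follows, with

$$n^{l-1}=n^l+c_ly+T_A\delta+T_Qd,\qquad c_{l-1}=c_l\Big(1+\frac{\langle pu\varphi'(u)+p'\psi a,\ C_Vb\rangle}{\|h\|^2}\Big).$$

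The fraction is $\gamma_l^2$ times a number that depends on $\gamma$ only through $\gamma_1,\dots,\gamma_{l-1}$. So all $c_l$ are nonzero for almost every $\gamma$. Fix such a $\gamma$.

By (7) and condition 1, $\langle z,b\rangle=c_l\langle C_Vb,b\rangle\ne0$. Thus $pz\ne0$. The field $u$ is either zero or a nondegenerate Gaussian, so $\varphi'(u)\ne0$ almost surely. Hence $\delta\ne0$. Also $d\neq0$, because $\langle z,b\rangle$ is the expert average of $p_i\langle z_i,a_i\rangle$, and $p'$ has the same support as $p$.

If $A_0,V_0$ have no private parts, then $u$ and $z$ do not depend on the expert. In that case

$$\Pi\delta=(\mathbb Ep)\,\varphi'(u)z\neq0,\qquad \Pi d=(\mathbb Ep')\langle z,a\rangle\ne0.$$

Condition 2 now gives $T_A\delta\ne0$ and $T_Qd\ne0$ in either of its cases. By orthogonality, both vectors in (8) are nonzero, and so are $n^{l-1}$ and $g^{l-1}$.

Next,

$$A_0g^{l-1}=c_{l-1}u+S_An^{l-1}+C_A\delta.$$

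If $S_A=0$, this equals $C_A\delta\ne0$. Otherwise the middle term is nonzero, and it is orthogonal to the other two because $n^{l-1}\perp h$. The same argument applies to $Q_0g^{l-1}$. Finally,

$$\langle g^l,V_0(p\varphi'(u)\delta)\rangle=\|\delta\|^2>0.$$

We have shown that all of the following are nonzero in every block, as are $h^L$ and $g^0$:

$$h,\ b,\ y,\ g,\ z,\ \delta,\ d,\quad A_0^*\delta,\ Q_0^*d,\quad A_0g^{l-1},\ Q_0g^{l-1},\quad V_0(p\varphi'(u)\delta).\tag{9}$$

**Step 2: general batches and Adam.** Put $H=\frac1P\sum_\mu\chi_\mu h^L_\mu$ and $w_*=-\Psi_0(H)$. From now on, backward fields without a time index are computed with the initial weights and $g^L_\mu=\chi_\mu w_*$. Let $G^W=\operatorname{Op}(\Gamma^W)$ be the resulting gradients.

Fix an example $x_\mu$. Put $k^0=G^Ex$, and put $k^l=G^Vb$ in block $l$. Consider the list

$$\begin{gathered}\langle w_*,h^L\rangle,\quad k^l,\quad G^Qh,\quad G^Ah,\quad (G^Q)^*d,\quad (G^A)^*\delta,\quad (G^V)^*g,\\ z,\quad Q_0^*d,\quad A_0^*\delta,\quad Q_0k^{l-1},\quad A_0k^{l-1},\quad V_0\big(p\varphi'(u)G^Ah\big).\end{gathered}\tag{10}$$

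The forward fields do not depend on $\chi$. Each entry of (10) is therefore a continuous polynomial in $(\chi,w_*)$, homogeneous of degree one or two in $w_*$.

For SGD, $w_*=-H$, so each entry is a polynomial in $\chi$. When only $\chi_\mu$ is nonzero, the first entry is a nonzero multiple of $\|h^L\|^2$. Every other entry is then a nonzero multiple of a vector shown to be nonzero in Step 1. Hence all entries are nonzero for almost every $\chi$. Fix such a $\chi$, valid for every $\mu$.

For Adam, $w_*=-H/(|H|+\varepsilon)$. This is a real-analytic function of $\varepsilon>0$ with values in $L^2$, and $\varepsilon w_*\to-H$ as $\varepsilon\to\infty$. By homogeneity, the entries of (10) are nonzero for large $\varepsilon$. By analyticity, they are nonzero outside a countable set of $\varepsilon$.

**Step 3: small multipliers.** Both optimizers satisfy $\Psi_1(s,s)=\Psi_0(s)$, and $\Psi_1(0,s)=\kappa s+o(s)$ with $\kappa>0$.

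Let $\eta\to0$. The limit network is continuous in $\eta$, by the estimates in Lemmas B.1–B.3 applied to fields. For constant $M$, the initial logits are zero and the biases are distinct, so for small $\eta$ the selections are constant and free of ties up to $t=2$. We obtain the following limits.

- The forward fields at $t=2$ tend to their initial values.
- For $t=1,2$, we have $w_t/\eta_w\to tw_*$. The backward fields divided by $\eta_w$ tend to $t$ times those of Step 2.
- At $t=2$, $\Delta W/(\eta_W\eta_w)\to-\kappa G^W$ in operator norm for $W=E,Q,A,V$, by dominated convergence.

Consider $f$, $\Delta f$, the gradients, the effective updates of $E,Q,A,V$, and all backward terms in (D2) and (D3). After division by the appropriate multipliers, each tends to a nonzero limit, by (10). Also $V_0(pa^{\rm in})\to y\ne0$. All these terms are therefore nonzero on a cube $(0,\eta_0)^{3L+2}$.

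**Step 4: excluding cancellations.** The input of a layer at $t=2$ does not depend on that layer's own multiplier, and $\Delta W$ is proportional to that multiplier. Each term in the table is therefore affine in the stated multiplier. Its slope, divided by $-\kappa\eta_w$, has the stated limit as $\eta\to0$.

| Term | Multiplier | Limit |
|---|---|---|
| $\Delta\psi$ | $\eta_Q$ | $G^Qh$ |
| $\Delta u$ | $\eta_A$ | $G^Ah$ |
| $\Delta h^l$, $\Delta y$, $V_0(p\Delta a)+\Delta V(pa)$ | $\eta_V$ | $k^l$ |
| $Q_0\Delta h$, $A_0\Delta h$ | $\eta_V$ of block $l-1$, or $\eta_E$ if $l=1$ | $Q_0k^{l-1}$, $A_0k^{l-1}$ |

After shrinking the cube, each term has at most one zero on every line in the stated direction.

The term $V_0(p\Delta a)$ is differentiable in $\eta_A$, because $\varphi'$ is bounded and continuous and $p$ does not depend on $\eta_A$. Its derivative, divided by $-\kappa\eta_w$, tends to the last entry of (10). Its inner product with that entry is therefore strictly monotone in $\eta_A$ on a small cube. So this term also has at most one zero on each such line.

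By Fubini's theorem, all these terms are nonzero for almost every $\eta$ in the cube. In particular, $\Delta a\neq0$.

Finally, in the finite network,

$$\Big\|\frac1M\sum_ip_iX_i\Big\|\le\frac MK\,\|(X_i)_i\|.$$

Apply this with $X_i=V_{0,i}\Delta a_i$, with $X_i=\Delta V_ia_i$, and with their sum $\Delta o_i$. The per-expert lower bounds follow from the aggregated ones. ∎

**Proof of Result 2.** Part (ii) follows from (5) and Lemma B.1. The same argument gives the upper bounds for MSSP in Regimes I and III.

For MSSP in Regime II and for output-tied $\mu$P, Result 4 bounds everything except the per-expert outputs. Since $\varphi$ is bounded, (3) also bounds $\Delta V_i$ uniformly in $i$. For output-tied $\mu$P, (5) bounds $V_{0,i}$. For MSSP, the singular value bounds and a union bound show that all singular values of all $V_{0,i}$ have order $\sqrt M$. Once $a$ and $\Delta a$ are $\Theta(1)$, this gives the exception in (iv).

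It remains to check the conditions of Proposition C.1. At initialization, $p$ and $u$ are independent by (6).

- *TSP.* Here $\bar\beta_Q=\bar\beta_A=1$, $\bar\beta_V=\gamma_l$ and $\Pi b=(\mathbb Ep)\varphi(u)$. If $N_e\asymp N$, then $u$ is a nondegenerate Gaussian. Otherwise $u=0$ and $\varphi(0)\ne0$. In both cases $\Pi b\ne0$. If $M=O(N)$, then also $\beta_Q'>0$, so the shared router row is not needed.
- *Output-tied $\mu$P.* Here $\beta'_Q,\beta'_A,\bar\beta_V>0$, and $\Pi b=(\mathbb Ep)\,\mathbb E\varphi(\|h\|Z)\neq0$.
- *MSSP, Regimes I and II.* Here $\beta'_A,\beta'_V>0$ and $b\ne0$. Moreover, $Q_0=0$ in Regime I and $\beta'_Q>0$ in Regime II.
- *MSSP, Regime III.* Here $\beta'_Q,\bar\beta_A,\bar\beta_V>0$, and $\Pi b\neq0$ as for TSP. ∎

## D Analysis of Increasing Sparsity

Put

$$q_i=\exp\big(\sigma(\psi_i+\tau\xi_i)/\vartheta\big),\qquad\pi_i=\frac{q_i}{\frac1M\sum_jq_j}.$$

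These weights lie between two positive constants. Define the *averaged network* by replacing $r$ with $\pi$ in (1)–(3), using the same initialization and one copy of each example.

Lemma B.2 covers the computation of $\pi$, so Result 4 holds for this network. Its limit does not involve the growth rates of $M,K,R$. Proposition C.1 also holds. Its proof uses only that the selection weights are bounded, nonnegative, of mean one, determined by $(\psi,\xi)$, and continuous in $\eta$. Its conditions hold as for TSP above. It remains to compare the sparse network with the averaged one.

Below, the *past* consists of the initialization, the biases, and all draws at earlier steps and in earlier blocks.

**Lemma D.1.** For each token of the sparse network, with $\pi$ computed in that network:

1. $\mathbb E[r_i\mid\text{past}]=\pi_i(1+O(K/M))$, uniformly in $i$.
2. If vectors $X_i$ are determined by the past and $\|X_i\|\le C$, then
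$$\mathbb E\Big\|\frac1M\sum_i(r_i-\pi_i)X_i\Big\|=O(K^{-1/2}+K/M).$$
3. The mean of $r_i-\pi_i$ over the $R$ copies of an example tends to zero in probability, uniformly in $i$.

*Proof.* Taking the $K$ largest values of $\log q_i+\zeta_i$ is equivalent to drawing $K$ indices successively without replacement, with probabilities proportional to $q_i$ (Kool et al., 2019). The removed indices carry a fraction $O(K/M)$ of the total weight. A given index has been removed earlier with probability $O(K/M)$. Thus each draw equals $i$ with probability $\frac{\pi_i}M(1+O(K/M))$, which proves (1).

Equivalently, the active set consists of the first $K$ distinct values of an i.i.d. sequence with law $\pi/M$. Its first $K$ terms contain $O(K^2/M)$ repetitions in expectation. The mean of $X_i$ over those terms has variance $O(1/K)$. This proves (2).

Given the past, the draws for different copies are independent. Each $r_i$ is at most $M/K$ and has variance $O(M/K)$. By Bernstein's inequality, a deviation $s\le1$ of the mean from its conditional expectation has probability at most $2e^{-cs^2RK/M}$. A union bound over $i$, together with (1), proves (3). ∎

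**Proof of Result 3.** By Lemma D.1(3), case 2 of Lemma B.1 holds with probability tending to one. We may therefore assume that the per-expert quantities listed there are uniformly bounded in both networks. Mark the sparse network with a superscript $s$.

Call a nonnegative family $(e_i)$ *negligible* if it is determined by the past and $\frac1M\sum_i\min(e_i,1)\to0$ in probability. By Lemma D.1(1), we then also have $\frac1M\sum_ir_i\min(e_i,1)\to0$.

Suppose that a bounded per-expert quantity satisfies

$$\|X_i^s-X_i\|\le e_i+o_{\mathbb P}(1),\tag{11}$$

where $(e_i)$ is negligible and the last term does not depend on $i$. Suppose that $\psi$, and hence $\pi$, also satisfies (11). The $X_i$ do not depend on the routing noise, so Lemma D.1(2) gives

$$\Big\|\frac1M\sum_ir_iX^s_i-\frac1M\sum_i\pi_iX_i\Big\|\to0.\tag{12}$$

We induct on the step. The hypothesis has two parts. The differences between the two networks' earlier gradients tend to zero in RMS norm. Consequently, since $\Psi_t$ is Lipschitz, the differences in $E$ and $w$ tend to zero, and the per-expert weight differences are negligible.

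*Forward pass.* Fix a token. If $h^s-h\to0$ at the input of a block, then the Lipschitz bounds give (11) for $\psi,u,a,o$. By (12), the block outputs agree asymptotically. Hence so do $f$, $\chi$ and $g^L$.

*Backward pass.* If $g^s-g\to0$ at the output of a block, then (11) holds for $z$ and $d^\circ$. For $\delta^\circ$, the only further error is

$$\|(\varphi'(u^s_i)-\varphi'(u_i))z_i\|.$$

This is determined by the past. It is negligible because $u^s-u\to0$, $\varphi'$ is bounded and Lipschitz, and the squared entries of $z$ are asymptotically uniformly integrable by Result 4. Applying (12) to $A_i^*\delta_i^\circ+Q_i^*d_i^\circ$ shows that the gradients at the block input agree asymptotically.

*Update.* The contribution of one example to the gradient of expert $i$ is the mean over copies of $r_iX_i^s$. Here $X_i^s$ is an outer product that satisfies (11). Split

$$r_iX^s_i-\pi_iX_i=r_i(X^s_i-X_i)+(r_i-\pi^s_i)X_i+(\pi^s_i-\pi_i)X_i.$$

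For each copy, the first and third terms have vanishing mean norm over experts. The copies are exchangeable and these means are bounded, so the same holds after averaging over copies. The mean of the second term over copies vanishes uniformly in $i$, by Lemma D.1(3). The per-expert gradients are bounded, so their differences also vanish in RMS norm. Exchangeability gives the same conclusion for $\Gamma^E$ and $\Gamma^w$. This closes the induction.

Every term in (D1)–(D3) is a residual or readout quantity, a gradient, a per-expert quantity satisfying (11), an aggregate as in (12), or a difference of these. Each therefore has the same limiting norm in the two networks, and the predictions have the same limit. ∎
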